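# Choice Probabilities Under the Mallows Model in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of computing the probability that a customer with Mallows preferences over $n$ products chooses a given product from an offer set of size $k$. Désir, Goyal, Jagabathula and Segev compute one such probability in $O(n^2\log n)$ arithmetic operations and all of them in $O(n^3)$. We give a closed-form expression with only $k+1$ terms. Given $k$ powers of the model parameter, we then compute all the choice probabilities exactly in $O(k\log^2k)$ operations, whatever the value of $n$. The algorithm uses $O(k\log k)$ nonscalar multiplications and divisions, and we prove a matching lower bound, even for a single probability, for algebraic algorithms that are valid for every $n$. We also compute all the probabilities to relative error $\epsilon$ in $O(k\log^2(1/\epsilon))$ numerically stable operations.

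## 1 Introduction

A retailer who decides which products to offer needs to know how demand will split among them. A choice model supplies this information through the probability $\mathbb P(a|S)$ that a customer picks product $a$ from the offer set $S$. These probabilities are evaluated for every candidate assortment in a search and for every observation in a likelihood computation, so their cost limits the scale at which a model can be used.

For the multinomial logit model, the cost is linear in the number of offered products. The Mallows model [15] is harder to work with. It is a distribution over rankings of the entire universe, and the products that are not offered affect the order of those that are. Désir et al. [7, Theorem 3.2] expressed a choice probability as a convolution that takes $O(n^2\log n)$ operations to evaluate, where $n$ is the size of the universe. They also gave an $O(n^3)$ dynamic program for all the choice probabilities of an offer set. In this paper, we show that the cost of evaluating the Mallows model is within logarithmic factors of that of the logit model.

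**Our results.** Let $q=e^{-\theta}$, where $\theta$ is the scale parameter, and suppose the offered products occupy positions $s_1<\dots<s_k$ of the central ranking. Let $N_i=\{s_1-1,\dots,s_i-1,\ s_i,\dots,s_k\}$. We prove (Theorem 3.2) that

$$\mathbb P(a_{s_i}|S)=(q-1)\sum_{u\in N_i}\frac{u\,q^{\,s_i-1-u}}{\prod_{v\in N_i\setminus\{u\}}(1-q^{\,v-u})}.\tag{1}$$

The resulting operation counts are as follows.

| Task | Désir et al. [7] | This paper |
|---|---|---|
| One choice probability, exactly | $O(n^2\log n)$ | $O(k\log^2k)$ (Theorem 4.2) |
| All $k$ choice probabilities, exactly | $O(n^3)$ | $O(k\log^2k)$ (Theorem 4.2) |
| Nonscalar complexity of either task | no lower bound | $\Theta(k\log k)$ (Theorem 5.1) |
| All $k$ probabilities, to relative error $\epsilon$ | – | $O(k\log^2(1/\epsilon))$ (Theorem 6.2) |

Our counts take the powers $q^{s_1},\dots,q^{s_k}$ as given. Computing them from $q$ takes $O(k\log(2n/k))$ multiplications, so the total cost of the exact algorithm never exceeds $O(n\log^2n)$.

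The exact results extend beyond first choices. For any given $t$, the same bound covers the distribution of the customer's $t$-th choice, and the probability that a given set of $t$ products is her top $t$. The full $k\times k$ matrix of rank probabilities within $S$ takes $O(k^2)$ operations.

**Literature review.** The case $k=2$ of (1) goes back to Mallows [15], and the case of contiguous offer sets is [7, Theorem 3.1]. For general offer sets, the best published bounds we know are those of [7] and its journal version [8]. Feng and Tang [9] describe them as the state of the art, and obtain simple formulas by changing the distance that defines the model. Closed forms are available for partial rankings of the whole universe [14]. Dynamic programs based on repeated insertion handle partial orders [13], position probabilities in the whole universe [3], and a truncated variant of the model [11]. For assortment optimization, approximation schemes appear in [8, 16]. The present paper concerns evaluation only.

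The closest structural precedent is the work of Bufetov and Chen [5]. They show that a mixture of Mallows measures on permutations of $\mathbb Z$ has product-form observables, extending the product blocking measures of the asymmetric exclusion process. Theorem 3.1 uses the same idea of gaining independence through one auxiliary parameter, here for the comparisons with a fixed product in a finite universe. Its proof rests on a limiting case of Ramanujan's $q$-beta integral [1].

Our algorithmic tools are classical: transposed product trees [4], the derivative and degree method that Baur and Strassen [2, 17] applied to interpolation and the discriminant, and the trapezoidal rule for analytic functions [18]. Quadrature has also been used for rank probabilities in the Plackett–Luce model [12].

## 2 Model and problem statement

**Notation.** The universe is $\mathscr U=\{a_1,\dots,a_n\}$, and $[m]=\{1,\dots,m\}$. Products are indexed in the order of the central ranking. A no-purchase option, if present, is treated as one of the offered products.

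**Mallows model.** For a ranking $\sigma$, let $\operatorname{inv}(\sigma)$ be the number of pairs $j<l$ for which $\sigma$ prefers $a_l$ to $a_j$. Fix $\theta>0$ and put $q=e^{-\theta}$. (The case $\theta=0$ is the uniform distribution.) The ranking $\sigma$ has probability $q^{\operatorname{inv}(\sigma)}/\psi(n)$, where

$$\psi(m)=\prod_{j=1}^m\frac{1-q^j}{1-q}$$

is the sum of $q^{\operatorname{inv}}$ over the orderings of any $m$ products.

**Problem statement.** The offer set is $S=\{b_1,\dots,b_k\}$, where $b_j=a_{s_j}$, $s_1<\dots<s_k$ and $k\ge2$. For $T\subseteq[k]\setminus\{i\}$, let $\mathbb P(T,i|S)$ be the probability that the offered products preferred to $b_i$ are exactly $\{b_j:j\in T\}$. For $0\le t\le k-1$, the probability that $b_i$ has rank $t+1$ within $S$ is

$$\mathbb P_t(b_i|S)=\sum_{|T|=t}\mathbb P(T,i|S).$$

The choice probability is $\mathbb P(b_i|S)=\mathbb P_0(b_i|S)$. Throughout, we write

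$$x_j=q^{s_j},\qquad y_j=q^{s_j-1},\qquad N_i=\{s_1-1,\dots,s_i-1\}\cup\{s_i,\dots,s_k\},$$

$$H_i(z)=\prod_{u\in N_i}(1+q^uz)=\prod_{j\le i}(1+y_jz)\prod_{j\ge i}(1+x_jz).$$

The set $N_i$ consists of $k+1$ distinct integers.

**Model of computation.** As in [7], we count arithmetic operations on real numbers. An *algebraic algorithm* for offer sets of size $k$ is a finite computation tree with inputs $q,s_1,\dots,s_k,x_1,\dots,x_k$. It may use real constants, the four arithmetic operations and comparisons. It must be correct on every *admissible* input, meaning that $q\in(0,1)$, the $s_j$ are increasing positive integers, and $x_j=q^{s_j}$. An operation is *nonscalar* if it multiplies two nonconstant quantities or divides by a nonconstant quantity.

The inputs $x_j$ can be obtained by raising $q$ to each gap $s_j-s_{j-1}$, with $s_0=0$, by repeated squaring. The gaps sum to at most $n$, so concavity of the logarithm bounds this cost by $O(k\log(2n/k))$.

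## 3 Choice probabilities: closed-form expression

We first write the probabilities as one-dimensional integrals in which the products outside $S$ do not appear. We then evaluate these integrals. For $i\in[k]$ and $0\le t\le k-1$, define

$$J_{i,t}=\frac1\theta\int_0^\infty\frac{z^t}{H_i(z)}\,dz.$$

The integral converges because $H_i$ has degree $k+1$.

**Theorem 3.1 (Integral form)** *For every $i\in[k]$ and $T\subseteq[k]\setminus\{i\}$,*

$$\mathbb P(T,i|S)=(1-q)\,y_i\,J_{i,|T|}\prod_{j\in T,\ j<i}y_j\prod_{j\in T,\ j>i}x_j.$$

*In particular, $\mathbb P(b_i|S)=(1-q)\,y_i\,J_{i,0}$.*

**Proof.** We first specify all the products of the universe that are preferred to $b_i$, and then sum over those outside $S$. Put $c=s_i$, and let $\nu_j=q^{j-1}$ for $j<c$ and $\nu_j=q^j$ for $j>c$.

*Part 1.* Fix $A\subseteq[n]\setminus\{c\}$ with $|A|=r$. Let $\pi(A)$ be the probability that $A$ is exactly the set of indices of the products preferred to $a_c$. A ranking in this event consists of an upper block $A$, then $a_c$, then a lower block.

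The number of inversions between $A$ and its complement is $\sum_{j\in A}j-r(r+1)/2$. The number between $a_c$ and the lower block is $c-1-|\{j\in A:j<c\}|$. Summing over the orderings within the two blocks gives

$$\pi(A)=q^{c-1}\Big(\prod_{j\in A}\nu_j\Big)\,q^{-r(r+1)/2}\,\frac{\psi(r)\,\psi(n-1-r)}{\psi(n)}.$$

Let $H(z)=\prod_{u=0}^n(1+q^uz)$. We use the following $q$-beta integral, for which Appendix A gives a short proof:

$$\frac{1-q}{\theta}\int_0^\infty\frac{z^r}{H(z)}\,dz=q^{-r(r+1)/2}\,\frac{\psi(r)\,\psi(n-1-r)}{\psi(n)},\qquad 0\le r\le n-1.\tag{2}$$

It follows that

$$\pi(A)=\frac{(1-q)\,q^{c-1}}{\theta}\int_0^\infty\frac{\prod_{j\in A}(\nu_jz)}{H(z)}\,dz.$$

*Part 2.* The probability $\mathbb P(T,i|S)$ is the sum of $\pi(A)$ over the sets $A$ consisting of $\{s_j:j\in T\}$ and any indices of products outside $S$. The numerators of the integrands sum to

$$z^{|T|}\prod_{j\in T}\nu_{s_j}\prod_{l:\,a_l\notin S}(1+\nu_lz).$$

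The exponents of the $\nu_l$, $l\ne c$, run once through $\{0,\dots,n\}\setminus\{c-1,c\}$. Therefore

$$H(z)=H_i(z)\prod_{l:\,a_l\notin S}(1+\nu_lz),$$

and the factors of the products outside $S$ cancel. Finally, $q^{c-1}=y_i$, and $\nu_{s_j}$ equals $y_j$ for $j<i$ and $x_j$ for $j>i$. ∎

**Theorem 3.2 (Closed form)** *For every $i\in[k]$ and $0\le t\le k-1$,*

$$J_{i,t}=(-1)^{t+1}\sum_{u\in N_i}\frac{u\,q^{u(k-1-t)}}{\prod_{v\in N_i\setminus\{u\}}(q^u-q^v)}.\tag{3}$$

*In particular, the choice probabilities are given by (1).*

**Proof.** Substituting $z=1/\xi$ and expanding in partial fractions, we obtain

$$\theta J_{i,t}=\int_0^\infty\frac{\xi^{k-1-t}\,d\xi}{\prod_{u\in N_i}(\xi+q^u)}=\int_0^\infty\sum_{u\in N_i}\frac{c_u}{\xi+q^u}\,d\xi,\qquad c_u=\frac{(-q^u)^{k-1-t}}{\prod_{v\ne u}(q^v-q^u)}.$$

The integrand is $O(\xi^{-2})$ at infinity, so $\sum_uc_u=0$. The integral therefore equals $-\sum_uc_u\ln q^u=\theta\sum_uu\,c_u$, which is (3). To obtain (1), take $t=0$, extract $q^u$ from each of the $k$ factors of the denominator, and apply Theorem 3.1. ∎

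For example, take $n=4$, $q=1/2$ and $S=\{a_1,a_2,a_4\}$. Then $N_3=\{0,1,3,4\}$, and (1) gives

$$\mathbb P(a_4|S)=-\tfrac12\Big(-\tfrac8{21}+\tfrac27-\tfrac8{105}\Big)=\tfrac3{35}.$$

This agrees with direct enumeration: the rankings in which $a_4$ is chosen have total weight $27/64$, and $\psi(4)=315/64$.

## 4 Choice probabilities: a divide-and-conquer approach

Evaluating (1) term by term takes $O(k^2)$ operations for each product. We now show that the $k$ sums are values of a single linear functional, and can be computed together.

We use the following standard facts [6, 10]. Multiplying two polynomials of degree at most $d$ takes $O(d\log d)$ operations, of which $O(d)$ are nonscalar. The same bounds hold for computing $d$ terms of a quotient of power series whose denominator has constant term 1. Forming a product of $d$ linear factors, or interpolating at $d$ distinct points, takes $O(d\log^2d)$ operations, of which $O(d\log d)$ are nonscalar.

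The next lemma is an instance of the transposed product tree technique [4].

**Lemma 4.1** *Let $\alpha_j,\beta_j$, $j\in[k]$, be polynomials in $X$ of degree at most one. Let $\Lambda$ be a linear functional on polynomials of degree less than $k$, given by its values on monomials. Then the $k$ numbers*

$$\Lambda\Big(\prod_{j<i}\alpha_j\prod_{j>i}\beta_j\Big),\qquad i\in[k],$$

*can be computed in $O(k\log^2k)$ operations, of which $O(k\log k)$ are nonscalar.*

**Proof.** Split $[k]$ recursively into halves. For each interval $I$ of the resulting tree, compute $\alpha_I=\prod_{j\in I}\alpha_j$ and $\beta_I=\prod_{j\in I}\beta_j$, working upward from the leaves. For polynomials $R$ of degree less than $|I|$, define

$$\Lambda_I(R)=\Lambda\Big(R\prod_{j<\min I}\alpha_j\prod_{j>\max I}\beta_j\Big).$$

Then $\Lambda_{[k]}=\Lambda$, and the required numbers are $\Lambda_{\{i\}}(1)$. If $I$ has left half $I'$ and right half $I''$, then

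$$\Lambda_{I'}(X^l)=\Lambda_I(X^l\beta_{I''})\quad(l<|I'|),\qquad \Lambda_{I''}(X^l)=\Lambda_I(X^l\alpha_{I'})\quad(l<|I''|).$$

Each of these two lists is a segment of the convolution of $(\Lambda_I(X^r))_{r<|I|}$ with a reversed coefficient list. Thus each node requires a constant number of polynomial multiplications of degree at most $|I|$. Summing over the $O(\log k)$ levels gives the bounds. ∎

---

**Algorithm 1** Computing $\mathbb P_t(b_i|S)$ for all $i$ (choice probabilities: $t=0$)

1. Interpolate a polynomial $g$ of degree less than $2k$ with $g(q^u)=u$ for all $u\in\bigcup_j\{s_j-1,s_j\}$.
2. Compute $Q(X)=\prod_j(X-x_j)(X-y_j)$, and the coefficients $\mu_0,\dots,\mu_{2k-2}$ of the expansion $g/Q=\sum_{l\ge0}\mu_lX^{-l-1}$.
3. Apply Lemma 4.1 with $\alpha_j=X-x_j$, $\beta_j=X-y_j$ and $\Lambda(X^l)=\mu_{k-1-t+l}$. Call the results $D_1,\dots,D_k$.
4. Apply Lemma 4.1 with $\alpha_j=1+y_jX$, $\beta_j=1+x_jX$ and the functional that extracts the coefficient of $X^t$. Call the results $E_{1,t},\dots,E_{k,t}$.
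5. Return $(-1)^{t+1}(1-q)\,y_i\,E_{i,t}\,D_i$ for $i\in[k]$.

---

**Theorem 4.2** *For every offer set $S$ of size $k$ and every $0\le t\le k-1$, Algorithm 1 returns $\mathbb P_t(b_1|S),\dots,\mathbb P_t(b_k|S)$. It uses $O(k\log^2k)$ operations, of which $O(k\log k)$ are nonscalar.*

**Proof.** Let

$$Q_i(X)=\prod_{u\in N_i}(X-q^u),\qquad B_i(X)=\prod_{j<i}(X-x_j)\prod_{j>i}(X-y_j),$$

so that $Q=Q_iB_i$. The roots of $Q_i$ are simple, even when those of $Q$ are not. Hence, for any polynomial $R$, partial fractions show that the coefficient of $X^{-1}$ in the expansion of $R/Q_i$ at infinity is

$$\sum_{u\in N_i}\frac{R(q^u)}{Q_i'(q^u)}.$$

Take $R=X^{k-1-t}g$. Since $g(q^u)=u$, this coefficient is $(-1)^{t+1}J_{i,t}$ by (3). On the other hand, $R/Q_i=X^{k-1-t}B_i\cdot g/Q$, so the same coefficient is $\Lambda(B_i)=D_i$, with $\Lambda$ as in step 3. Thus $J_{i,t}=(-1)^{t+1}D_i$.

Summing Theorem 3.1 over the sets $T$ of size $t$ gives

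$$\mathbb P_t(b_i|S)=(1-q)\,y_i\,E_{i,t}\,J_{i,t},\tag{4}$$

which proves correctness.

In step 1, a node is listed twice exactly when $s_{j+1}=s_j+1$, so $k-1$ comparisons remove the duplicates. Step 2 consists of one product of linear factors and one division of power series in $1/X$. The operation counts now follow from the facts above and Lemma 4.1. ∎

**Corollary 4.3** *(a) For any $T\subsetneq[k]$, the probability that $\{b_j:j\in T\}$ is the set of the customer's $|T|$ most preferred products in $S$ can be computed in $O(k\log^2k)$ operations. (b) All $k^2$ probabilities $\mathbb P_t(b_i|S)$ can be computed in $O(k^2)$ operations.*

**Proof.** (a) We partition the event according to the best offered product outside $T$. By Theorem 3.1, its probability is

$$(1-q)\Big(\prod_{j\in T}x_j\Big)\sum_{i\notin T}q^{-|T\cap[i-1]|}\,y_i\,J_{i,|T|}.$$

Steps 1–3 of Algorithm 1 give the $J_{i,|T|}$, and the rest takes $O(k)$ operations.

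(b) Compute all $J_{i,0}$ by Algorithm 1 and all $J_{1,t}$ directly from (3), in $O(k^2)$ operations. For $i<k$, we have $(1+x_iz)/H_i(z)=(1+y_{i+1}z)/H_{i+1}(z)$. Multiplying by $z^t$ and integrating gives

$$J_{i,t}+x_iJ_{i,t+1}=J_{i+1,t}+y_{i+1}J_{i+1,t+1},\qquad 0\le t\le k-2.$$

This determines each remaining entry in $O(1)$ operations. The polynomial $\sum_tE_{1,t}X^t$ is a product of $k-1$ linear factors. To pass from $\sum_tE_{i,t}X^t$ to $\sum_tE_{i+1,t}X^t$, multiply by $1+y_iX$ and divide by $1+x_{i+1}X$, in $O(k)$ operations. Now apply (4). ∎

## 5 Choice probabilities: a lower bound

We next show that the number of nonscalar operations in Theorem 4.2 is optimal up to a constant factor.

**Theorem 5.1** *Fix $i\in[k]$. Every algebraic algorithm that computes $\mathbb P(b_i|S)$ for offer sets of size $k$ performs at least*

$$\tfrac13\big(\log_2((k-1)!)-5k\big)$$

*nonscalar operations on some admissible input. Consequently, computing one choice probability and computing all of them both have nonscalar complexity $\Theta(k\log k)$.*

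For complex rational functions $f_1,\dots,f_r$, let $L(f_1,\dots,f_r)$ be the least number of nonscalar operations in a straight-line program that computes them. We use two published results.

- *Derivative inequality* [2]. If $f$ is a rational function of $d$ variables, then $L(f,\partial_1f,\dots,\partial_df)\le3L(f)$.
- *Degree bound* ([17]; see [6, Chapter 8]). The closure of the graph of a rational map $f$ has degree at most $2^{L(f)}$. Suppose that a rational map $f$ from $\mathbb C^d$ to $\mathbb C^d$ takes the same value at $D$ points where it is defined and has nonsingular Jacobian. These give isolated points in an affine section of the graph, so Bézout's inequality yields $L(f)\ge\log_2D$.

**Proof of Theorem 5.1.** We show that the algorithm must evaluate our formula even when the $s_j$ and $x_j$ are unrelated. This allows us to differentiate with respect to the $s_j$ and apply the degree bound.

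*Part 1.* We claim that no nonzero polynomial in $(q,s,x)$ vanishes on all admissible inputs. Write such a polynomial as

$$\sum_{(l,\gamma)}c_{l,\gamma}(s)\,q^lx^\gamma,$$

with distinct pairs $(l,\gamma)$ and nonzero polynomials $c_{l,\gamma}$. The increasing tuples of positive integers contain Cartesian products of arbitrarily large sets, so no nonzero polynomial in $s$ vanishes on all of them. We can therefore choose such a tuple $s$ for which all the $c_{l,\gamma}(s)$ are nonzero and the numbers $l+\gamma\cdot s$ are pairwise distinct. Substituting $x_j=q^{s_j}$ gives a nonzero polynomial in $q$, which cannot vanish on all of $(0,1)$. This proves the claim.

The computation tree has finitely many paths, and a product of nonzero polynomials is nonzero. Hence there is a path such that no nonzero polynomial vanishes on all the admissible inputs that follow it. Let $\ell$ be the number of nonscalar operations on this path.

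Let $F(q,s,x)$ be the rational function obtained from $(1-q)y_iJ_{i,0}$ and (3) by writing each $q^u$ as the corresponding $x_j$ or $y_j=x_j/q$. The path computes a rational function that agrees with $F$ on its admissible inputs, and therefore equals $F$ identically. Thus $L(F)\le\ell$.

*Part 2.* Put $m=k+1$ and change variables from $(q,x)$ to

$$(w_1,\dots,w_m)=(y_1,\dots,y_{i-1},\ x_{i+1},\dots,x_k,\ y_i,\ x_i).$$

The inverse substitution is given by $q=w_m/w_{m-1}$ and $x_j=qy_j$ for $j<i$. It takes at most $k$ nonscalar operations. Let $u_j$ be the element of $N_i$ that corresponds to $w_j$, viewed as an affine function of $s$. Then

$$F=(w_m-w_{m-1})\sum_{j=1}^m\frac{u_j\,\rho_j}{w_j},\qquad\text{where }\ \rho_j=\prod_{l\ne j}\frac1{1-w_l/w_j}.$$

For $j\le m-2$, the variable of $s$ that occurs in $u_j$ occurs in no other $u_l$. The derivative of $F$ with respect to it is $(w_m-w_{m-1})\rho_j/w_j$, from which two more operations give $\rho_j$. By the derivative inequality, the map

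$$\Psi(s,w)=(s,\ \rho_1,\dots,\rho_{m-2},\ w_{m-1},w_m)$$

satisfies $L(\Psi)\le3(\ell+k)+2k$.

*Part 3.* The $\rho_j$ are the values at $0$ of the Lagrange basis polynomials for the nodes $1/w_j$. Hence they are the unique solution of

$$\sum_{j=1}^m\rho_j\,w_j^{-r}=\mathbb 1[r=0],\qquad r=0,\dots,m-1.\tag{5}$$

If $w$ lists the $m$-th roots of unity in any order, the solution is $\rho_j=1/m$ for all $j$. Fixing $s,w_{m-1},w_m$ and permuting the other roots gives $(m-2)!$ points at which $\Psi$ takes the same value.

We check that the Jacobian is nonsingular at each of these points. A vector in its kernel has zero $s$-component. Write its $w$-component as $(w_j\delta_j)_j$, and let $\dot\rho_j$ be the derivative of $\rho_j$ in this direction. Then

$$\delta_{m-1}=\delta_m=0\qquad\text{and}\qquad\dot\rho_1=\dots=\dot\rho_{m-2}=0.$$

Put $\hat\delta(r)=\sum_j\delta_jw_j^{-r}$. Differentiating (5) gives

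$$\sum_j\dot\rho_j\,w_j^{-r}=\frac rm\,\hat\delta(r),\qquad r=0,\dots,m-1.$$

The vectors $\dot\rho$ and $\delta$ have disjoint supports, so Parseval's identity gives

$$0=\sum_j\dot\rho_j\,\overline{\delta_j}=\frac1{m^2}\sum_{r=0}^{m-1}r\,|\hat\delta(r)|^2.$$

Thus $\hat\delta(r)=0$ for $1\le r\le m-1$, which means that $\delta$ is constant. Since $\delta_m=0$, we get $\delta=0$.

The degree bound now gives $3\ell+5k\ge\log_2((k-1)!)$. The matching upper bound is Theorem 4.2. ∎

## 6 Numerical evaluation

The terms of (1) alternate in sign and can be large when $q$ is close to 1. In floating-point arithmetic it is better to use Theorem 3.1, whose integrand is positive. We show that $O(\log^2(1/\epsilon))$ evaluations of this integrand suffice, uniformly in $n$, $k$ and $\theta$. The error is relative, so the guarantee also covers products with exponentially small choice probabilities.

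Fix an integer $p\ge7$, and put

$$\eta=2^{-p},\qquad h=\frac{\ln2}p,\qquad\Gamma=\{2^{l/p}:l\in\mathbb Z\}.$$

For $Y$ an integer power of two, define

$$P_Y=\Gamma\cap\Big[\frac1\eta,\ \frac\eta Y\Big],\qquad Z_Y=\Big(\Gamma\cap\Big[\frac{\eta}{\max(1,Y)},\ \frac1{\eta Y}\Big]\Big)\setminus P_Y.$$

The set $P_Y$ is empty when $Y>\eta^2$. Otherwise it may be large, but we need only its size.

**Lemma 6.1** *Let $w_1,\dots,w_k\in(0,1]$ have sum $V\in[Y,8Y]$. Put*

$$f(z)=\frac1{(1+z)\prod_j(1+w_jz)},\qquad I=\int_0^\infty f(z)\,dz.$$

*Then $|Z_Y|\le4p^2+1$, and*

$$\Big|\,h\Big(|P_Y|+\sum_{z\in Z_Y}zf(z)\Big)-I\,\Big|\le22\,\eta\,I.$$

We prove the lemma in Appendix B.

**Theorem 6.2** *Let $0<\epsilon\le1/2$. Given $q$ and $x_1,\dots,x_k$, all $k$ choice probabilities can be computed to relative error $\epsilon$ with $O(k\log^2(1/\epsilon))$ additions, multiplications and divisions of positive numbers, and $O(1)$ operations on binary exponents. In floating-point arithmetic without overflow or underflow, mantissas of $O(\log(n/\epsilon))$ bits suffice, including for the computation of the $x_j$ from $q$.*

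**Proof.** The product $y_iJ_{i,0}$ is unchanged when all the $x_j$ and $y_j$ are divided by $y_1$, as one sees by rescaling $z$. We may thus assume $y_1=1$. Then $1/H_i$ has the form of $f$ in Lemma 6.1, with $V$ equal to

$$V_i=\sum_{2\le j\le i}y_j+\sum_{j\ge i}x_j.$$

Let $W=y_2+\dots+y_k$. Since $x_j\le y_j$ for all $j$ and $x_j\ge y_{j+1}$ for $j<k$, we have $W\le V_i\le2W$ for every $i\ge2$. Two values of $Y$ therefore serve all the products: a power of two in $[V_1/4,V_1]$ for $i=1$, and a power of two in $[W/4,W]$ for all $i\ge2$.

Set $p=\lceil\log_2(110/\epsilon)\rceil$, so that $22\eta\le\epsilon/5$. With the appropriate $Y$, compute

$$K_i=y_i\Big(|P_Y|+\sum_{z\in Z_Y}\frac z{H_i(z)}\Big).$$

At each node $z$, prefix products of the $1+y_jz$ and suffix products of the $1+x_jz$ give all the $H_i(z)$ in $O(k)$ operations. The total cost is $O(kp^2)$.

By Theorem 3.1 and Lemma 6.1, $K_i$ is within a factor $1\pm\epsilon/5$ of $\frac{\theta}{(1-q)h}\,\mathbb P(b_i|S)$. The choice probabilities sum to one, so the output $K_i/\sum_jK_j$ has relative error at most $\epsilon/2$.

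It remains to bound the rounding error. Let $\upsilon$ be the unit roundoff, and measure the error of a quantity by $|\ln(\text{computed}/\text{exact})|$. For positive operands, the error of a sum is at most the larger of their errors plus $O(\upsilon)$. The error of a product or quotient is at most the sum of their errors plus $O(\upsilon)$.

Start from rounded values of $q$ and $2^{1/p}$. The $x_j$ and $y_j$ then have error $O(n\upsilon)$. The nodes, generated by repeated multiplication from powers of two, have error $O(p^2\upsilon)$. Hence the outputs have error $O(k(n+p^2)\upsilon)$, which is below $\epsilon/5$ with $O(\log(n/\epsilon))$ mantissa bits. At this precision, valid values of $Y$ can be read from the binary exponents of the computed $V_1$ and $W$, and they determine $|P_Y|$. ∎

Theorem 3.2 of [7] describes the offer set as a union of $M$ intervals of the central ranking. With this description, a single probability can be approximated without visiting every offered product.

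**Corollary 6.3** *Let $S$ be given as $M$ intervals, and let $0<\epsilon\le1/2$. Any one choice probability can be computed to relative error $\epsilon$ in $O(M\log(k/\epsilon)\log^2(1/\epsilon))$ real operations, counting $\exp$, $\ln$ and rounding to an integer as single operations.*

**Proof.** Normalize $y_1=1$ as above. The set $N_i$ is a union of at most $M$ intervals, so $V_i$ is a sum of at most $M$ geometric series. By Theorem 3.1 and Lemma 6.1, with $p$ as above, it suffices to evaluate $\ln H_i(z)$ to additive error $\epsilon/5$ at $O(p^2)$ nodes.

At a given node, $\ln H_i(z)$ is a sum of $k+1$ terms $\ln(1+\xi)$, where $\xi$ runs through at most $M$ geometric progressions. Split these at $\xi=1$, and write $\ln(1+\xi)=\ln\xi+\ln(1+1/\xi)$ for $\xi>1$. The terms $\ln\xi$ form arithmetic series. For arguments in $[0,1]$, replace $\ln(1+\xi)$ by

$$\int_0^\xi\frac{1-((1-2\tau)/3)^d}{1+\tau}\,d\tau,$$

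with error at most $3^{-d}$. The numerator vanishes at $\tau=-1$, so this is a polynomial of degree $d$. Its coefficients take $O(d)$ operations, by binomial expansion and synthetic division. Each of its monomials sums over a progression as a geometric series. Taking $d=\lceil\log_3(5(k+1)/\epsilon)\rceil$ gives the required accuracy in $O(Md)$ operations per node. ∎

**Extensions and future work.** For a mixture of Mallows models, we sort $S$ by each central ranking, apply the algorithms to each component, and average the results. The expected revenue of $S$ then takes $O(k)$ further operations.

Two questions remain open. When all arithmetic operations are counted, a factor of $\log k$ separates Theorems 4.2 and 5.1, as it does for polynomial interpolation. Also, Theorem 5.1 concerns algorithms that are valid for every $n$, and does not rule out savings for algorithms tailored to a universe of bounded size.

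## A Proof of identity (2)

Let $I_r=\int_0^\infty z^r/H(z)\,dz$ and $G(z)=\prod_{u=0}^{n-1}(1+q^uz)^{-1}$. Then

$$G(z)=\frac{1+q^nz}{H(z)},\qquad G(qz)=\frac{1+z}{H(z)}.$$

Since $G(0)=1$ and $G$ vanishes at infinity, Frullani's integral gives

$$(1-q^n)I_0=\int_0^\infty\frac{G(qz)-G(z)}z\,dz=\ln\frac1q=\theta.$$

This is (2) for $r=0$. For $r\le n-2$, a change of variable gives

$$\int_0^\infty z^rG(qz)\,dz=q^{-r-1}\int_0^\infty z^rG(z)\,dz,$$

that is, $I_r+I_{r+1}=q^{-r-1}(I_r+q^nI_{r+1})$. Hence

$$\frac{I_{r+1}}{I_r}=q^{-r-1}\,\frac{1-q^{r+1}}{1-q^{n-1-r}}.$$

The right side of (2) has the same ratio of consecutive terms, and the identity follows by induction. ∎

## B Proof of Lemma 6.1

*Number of nodes.* The grid has $p$ points per doubling. If $Y\le\eta^2$, then $Z_Y$ consists of the grid points of $[\eta,1/\eta)$ and $(\eta/Y,1/(\eta Y)]$, and each of these intervals contains $2p^2$ of them. If $Y>\eta^2$, then $Z_Y$ lies in an interval whose endpoints have ratio $\max(1,Y)/(\eta^2Y)\le\eta^{-4}$. In both cases, $|Z_Y|\le4p^2+1$.

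*Discretization.* We use the following result [18, Theorem 5.1]. Suppose $\varphi$ is analytic in the strip $|\operatorname{Im}\zeta|<a$ and tends to zero uniformly there as $|\zeta|\to\infty$. Suppose also that $\int_{\mathbb R}|\varphi(\tau+\mathrm ib)|\,d\tau\le C$ for all $|b|<a$. Then

$$\Big|h\sum_{l\in\mathbb Z}\varphi(lh)-\int_{\mathbb R}\varphi\Big|\le\frac{2C}{e^{2\pi a/h}-1}.$$

Take $\varphi(\zeta)=e^\zeta f(e^\zeta)$ and $a=\pi/3$. For $w>0$ and $|b|<a$, the real part of $1+we^{\tau+\mathrm ib}$ is at least $1+we^\tau/2$. Hence $\varphi$ is analytic in the strip, and

$$|\varphi(\tau+\mathrm ib)|\le e^\tau f(e^\tau/2).$$

The right side tends to zero as $|\tau|\to\infty$ and has integral $2I$. Since $2\pi a/h>9p$,

$$\Big|h\sum_{z\in\Gamma}zf(z)-I\Big|\le\frac{4I}{e^{9p}-1}\le\eta I.\tag{6}$$

*Small nodes.* From $f(z)\ge e^{-(1+V)z}$ we get

$$I\ge\frac1{1+V}\ge\frac1{9\max(1,Y)}.$$

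The number $A=\eta/\max(1,Y)$ is a grid point, and $f\le1$. Therefore

$$h\sum_{z\in\Gamma,\ z<A}zf(z)\le\frac{hA}{e^h-1}\le A\le9\eta I.$$

*Large nodes.* The polynomial $1/f$ has nonnegative coefficients. Since $w_j\le1$, its coefficient of $z^2$ satisfies

$$\tfrac12\Big((1+V)^2-1-\sum_jw_j^2\Big)\ge\tfrac12V(1+V).$$

The number $B=1/(\eta Y)$ is a grid point, so

$$h\sum_{z\in\Gamma,\ z>B}zf(z)\le\frac2{V(1+V)}\cdot\frac{h}{B(e^h-1)}\le\frac{2\eta Y}{V(1+V)}\le2\eta I.$$

*Nodes of $P_Y$.* For $z\in P_Y$, we have $1/z\le\eta$ and $zV\le8\eta$. Hence

$$1\ge zf(z)\ge\frac z{1+z}\,e^{-zV}\ge1-9\eta.$$

By (6), these nodes contribute at most $(1+\eta)I$ to $h\sum_{z\in\Gamma}zf(z)$. Replacing each of their terms $zf(z)$ by 1 thus changes that quantity by at most

$$\frac{9\eta(1+\eta)}{1-9\eta}\,I\le10\eta I,$$

where we used $\eta\le1/128$.

The four errors add up to at most $(1+9+2+10)\eta I=22\eta I$. ∎
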